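# Smaller batches can be worse: divisibility and the choice of batch size in active search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the optimal number of targets found in batch active search can depend on the batch size at a fixed budget. We determine the worst-case ratio between any two batch sizes to within a factor of two. A batch size $b$ is always at least as good as its multiples, but it can lose a factor $\Theta(b)$ to batch size $b+1$. Every ranking of batch sizes consistent with divisibility occurs on some instance. For treasure-map priors with rare targets, we characterize the possible performance curves exactly.

## 1 Introduction

An active search instance consists of a finite pool of points, a joint distribution on their binary labels, and a budget $T$ no larger than the pool. The utility of a policy is the number of distinct positive points it queries [4]. A *$b$-policy* fills its $T$ query slots in rounds of $b$, and sees the labels of a round only after choosing the whole round. As in [6], the last round is truncated if $b\nmid T$. Let $\mathrm{OPT}_b$ be the best expected utility of a $b$-policy.

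Jiang et al. [6] showed that $\mathrm{OPT}_1/\mathrm{OPT}_b$ can be $\Omega(b/\log T)$. In their experiments performance generally falls as $b$ grows, and they suggest that the exceptions on one dataset come from having fewer trials. A laboratory, however, usually chooses among several batch sizes, none of which is 1. Is the smallest always best? More generally, which curves $b\mapsto\mathrm{OPT}_b$ are possible?

The curve need not decrease. Take four clumps of four points, with one uniformly random clump entirely positive, and let $T=6$. A 3-policy tests three clumps and then knows the answer, earning $15/4$. A 2-policy earns at most $\frac12\cdot4+\frac12(1+2)=\frac72$ if it starts in two clumps, and at most $\frac14\cdot4+\frac34(\frac23+2)=3$ if it starts in one.

The size of this effect is governed by

$$
w(a,b)=\frac{\max(b-a,0)}{2}+\frac{\min(a,b)^2-\gcd(a,b)^2}{6\max(a,b)}. \tag{1}
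$$

Note that $w(a,b)=0$ exactly when $b\mid a$, and that $w(a,b)\le (b-1)/2$.

Our constructions belong to the following class, which also contains the instance of [6].

**Definition 1.** A *treasure-map instance* with parameters $p$ and $k\ge1$ has at least $T$ *map points* with independent Bernoulli($p$) labels. Its other points form disjoint *clumps*, and labels are constant on each clump. The map labels determine which clumps are positive, and at most $k$ are. We write $\mu=pT$.

**Theorem 1.** *Let $S\subseteq\{1,\dots,B\}$, and let $v\in[1,\infty)^S$ satisfy*

$$
v_a-v_b\le w(a,b)\qquad\text{for all }a,b\in S. \tag{2}
$$

*For every $\varepsilon\in(0,1)$ there is a treasure-map instance with $|\mathrm{OPT}_b/\mu-v_b|\le\varepsilon$ for all $b\in S$. Its budget and pool size are polynomial in $B$, $\max_b v_b$ and $1/\varepsilon$.*

Let $\Gamma(a,b)$ be the supremum of $\mathrm{OPT}_a/\mathrm{OPT}_b$ over all instances with $\mathrm{OPT}_b>0$, with arbitrary priors.

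**Theorem 2.** *For all $a,b\ge1$,*

$$
1+w(a,b)\le\Gamma(a,b)\le1+2w(a,b).
$$

*In particular, $\Gamma(a,b)=1$ if $b\mid a$, and otherwise $\Gamma(a,b)-1=\Theta(b\min\{1,b/a\})$.*

For example, the worst-case loss of batch size 96 against other sizes is as follows.

| $a$ | 48 | 97 | 100 | 192 | 1000 |
|---|---|---|---|---|---|
| $\Gamma(a,96)$ at least | 25 | 16.8 | 16.3 | 1 | 2.5 |
| $\Gamma(a,96)$ at most | 49 | 32.7 | 31.7 | 1 | 4.1 |

When targets are rare, condition (2) is exact for treasure-map instances.

**Theorem 3.** *Fix a finite set $S$. A vector $v\in\mathbb R^S$ is the limit of $(\mathrm{OPT}_b/\mu)_{b\in S}$ along a sequence of treasure-map instances with $p\to0$ and $k\ln(T+1)=o(\mu)$ if and only if $v\ge1$ and (2) holds.*

Earlier work on adaptivity gaps [1] measures restricted policies against a fully sequential one. Besides [6], Esfandiari et al. [3] do this for fixed batch sizes in adaptive submodular maximization, and Zhang et al. [10] for a fixed number of batches in top-$k$ selection. We know of no earlier worst-case analysis of active search comparing two batch sizes larger than 1. The special case $a=1$ of Theorem 2 removes the logarithm from the bound of [6].

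We allow repeated queries. This does not change $\mathrm{OPT}_b$, because a repeat can be replaced by a new point whose label is set aside until it is requested. Optimal policies are taken to be deterministic, free of repeats, and defined on all histories, including impossible ones.

## 2 Proof of Theorem 1

We build one independent *part* for each $a\in S$ and take their disjoint union. Part $a$ contains a map that is read most efficiently $a$ points at a time.

The map has levels $1,\dots,h$, each consisting of $Q$ *blocks* of $a$ points. Level $h+1$ consists of $Q$ clumps of $M$ points. Blocks and clumps are both called *cells*, and the cells on each level are numbered $1,\dots,Q$.

A fixed, known function $\sigma$ from binary words to $\{1,\dots,Q\}$ defines the *route*. If $Y_1,\dots,Y_i$ are the label vectors of the route's first $i$ blocks, then its cell on level $i+1$ is $\sigma(Y_1\cdots Y_i)$. The clump on the route is positive, and the others are negative. The $N=ah$ map points on the route are its *route points*, ordered by level and then by position in the block.

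**Parameter settings.** For a large integer $K$, set

$$
p=1/K,\qquad T=K^9,\qquad \mu=K^8,\qquad m=K^2,\qquad Q=T^3,\qquad L=2B^3.
$$

In part $a$, set $h=\lfloor (T-(v_a-1)\mu)/a\rfloor$ and $M=T-N$. Then $0\le M-(v_a-1)\mu<a$. The pool has $|S|T^4$ points, and $k=|S|$. Throughout this section, the constants in $O(\cdot)$ and the threshold for "large $K$" are polynomial in $B$ and $\max_b v_b$.

**Choice of the route function.** Call a labeling of a map *fragile* if changing the label of any one route point gives a route that shares no cell with the old route on any later level.

**Lemma 1.** *For large $K$, $\sigma$ can be chosen so that the following hold.*

*(i) For every partial labeling $D$ of the map and every cell $c$, the probability given $D$ that the route uses $c$ and has at least $m$ points outside $D$ on earlier levels is at most $2/Q$.*

*(ii) The labeling is fragile with probability at least $1-2/T$.*

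*Proof.* Choose the values of $\sigma$ independently and uniformly.

For (i), fix $D$, a cell $c$ on level $i+1$, and the values of $\sigma$ on words shorter than $ai$. Each word $\eta\in\{0,1\}^{ai}$ then specifies blocks on the first $i$ levels. Let $q_\eta=\Pr(Y_1\cdots Y_i=\eta\mid D)$ if these blocks have at least $m$ points outside $D$, and let $q_\eta=0$ otherwise. Then $\sum q_\eta\le1$ and $q_\eta\le(1-p)^m\le e^{-K}$.

The probability in (i) is $\sum_\eta q_\eta\mathbf 1\{\sigma(\eta)=c\}$. By Hoeffding's inequality, it exceeds $2/Q$ with probability at most $\exp(-2e^K/Q^2)$. There are at most $3^{QT}Q(T+1)$ pairs $(D,c)$, so (i) fails with probability less than $1/2$.

For (ii), fix a labeling and a position along the route, and expose $\sigma$ level by level. Once the label in that position is changed, the old and new words differ on every later level. Their cells therefore coincide on a given later level with probability $1/Q$. So the labeling fails to be fragile with probability at most $Nh/Q\le1/T$. Averaging over labelings and applying Markov's inequality, (ii) fails with probability at most $1/2$. □

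**Lower bounding the optimal policies.**

**Lemma 2.** *For $a\in S$, $\mathrm{OPT}_a\ge v_a\mu-O(K^7)$.*

*Proof.* Follow the route of part $a$, one block per round, and spend the remaining $M$ slots on its clump. The expected utility is $pN+M=\mu+M-pM$. □

**Upper bounding the optimal policies.**

**Lemma 3.** *For $b\in S$, $\mathrm{OPT}_b\le v_b\mu+O(K^7)$.*

We bound the utility from map points and from clumps separately. The first bound is stated with weights, which Section 4 will need. Call a slot a *hit* if it is the first query of a map point and that point is positive.

**Lemma 4.** *Consider a deterministic policy on any treasure-map instance with $\lambda:=k\ln(T+1)\le\mu$. Give each slot $t$ a weight $c_t\in[0,\beta]$ determined by earlier rounds. Let $C=\sum_tc_t$, and let $H$ be the total weight of the hits. Then*

$$
\mathbb E H\le p\,\mathbb EC+2\beta\sqrt{\lambda\mu}.
$$

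*Proof.* A *script* is a set of at most $k$ slots. In a scripted run, map queries are answered truthfully. A clump query is answered positive exactly when that clump is queried at a slot of the script in the current or an earlier round. There are at most $e^\lambda$ scripts. On each labeling, the true run equals the run whose script marks the first query to each positive clump.

In a fixed scripted run, new map labels are independent Bernoulli($p$) given the past. For $\theta\in(0,1]$, the inequality $e^x\le1+x+x^2$ on $[0,1]$ therefore gives

$$
\mathbb E\exp\big(\theta H/\beta-(\theta+\theta^2)pC/\beta\big)\le1.
$$

Summing over scripts bounds the same expectation in the true run by $e^\lambda$. Jensen's inequality and $pC\le\beta\mu$ give $\mathbb EH\le p\,\mathbb EC+\theta\beta\mu+\beta\lambda/\theta$. Take $\theta=\sqrt{\lambda/\mu}$. □

The second bound is the main step.

**Lemma 5.** *Fix $a,b\in S$ and a deterministic $b$-policy. With probability $1-O(1/K)$ the following holds. If the positive clump of part $a$ is first queried in round $R+1$, then the first $R$ rounds query at least $N-2K^7$ map points of that part, and*

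$$
bR\ge N+w(a,b)\mu-O(K^7).
$$

The reason is that a query is speculative if it is made while an earlier route point is unread, and each such unread point invalidates it with probability about $p$. Lemmas 6 and 7 count the speculation that no schedule can avoid, and Lemma 8 converts it into lost slots. We abbreviate $w=w(a,b)$.

**Lemma 6.** *Cut the integers into blocks of length $a$ and, with any offset, into batches of length $b$. Call two integers a* split pair *if they share a batch but not a block. Any $a$ consecutive batches contain at least $abw$ split pairs, with equality if the two partitions share a boundary.*

*Proof.* Both partitions have period $ab$, so we count pairs per period. Let $s=\min(a,b)$ and $g=\gcd(a,b)$. A period contains $s$ boundaries of the longer intervals. Their offsets within the shorter intervals are $\phi,\phi+g,\dots,\phi+s-g$, each occurring $g$ times, for some $0\le\phi<g$.

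No short interval is cut twice. Hence the number of pairs sharing a short interval but not a long one is

$$
g\sum_{j=0}^{s/g-1}(\phi+jg)(s-\phi-jg).
$$

This is concave in $\phi\in[0,g]$, and equals $s(s^2-g^2)/6$ at both endpoints.

If $b\le a$, these are exactly the split pairs. If $a<b$, we add the number of pairs sharing a batch and subtract the number sharing a block, which adds $ab(b-a)/2$. Both cases agree with (1). □

**Lemma 7.** *Let $U$ be a set of route points. Assign each $x\in U$ a round $\tau(x)\in\{1,\dots,R\}$, with at most $b$ points per round. Let $\iota(x)$ count the $y\in U$ on earlier levels with $\tau(y)\ge\tau(x)$. With $\Delta=(N-|U|)+(bR-|U|)$,*

$$
\sum_{x\in U}\min\{\iota(x),L\}\ge wbR-B^3(1+\Delta).
$$

*Proof.* Call the pairs counted by $\iota$ *inversions*. Delete the $n_0$ points with $\iota(x)\ge L$. The left side is at least $Ln_0$ plus the number of inversions among the remaining points.

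If $y$ is on an earlier level than $x$ and $\tau(y)>\tau(x)$, exchange their rounds. This removes their own inversion and does not increase the number involving any third point $z$. Indeed, a point on level $\ell$ in round $\tau$ contributes

$$
\mathbf 1\{\ell<\ell(z)\}\mathbf 1\{\tau\ge\tau(z)\}+\mathbf 1\{\ell>\ell(z)\}\mathbf 1\{\tau\le\tau(z)\}.
$$

Each term is a product of a monotone function of $\ell$ and an oppositely monotone function of $\tau$, so the rearrangement inequality applies. After finitely many exchanges, the points can be listed so that both levels and rounds are nondecreasing.

Form $\lfloor R/a\rfloor$ groups of $a$ consecutive rounds. At most $bR-|U|+n_0$ groups contain a round with fewer than $b$ points. At most $N-|U|+n_0$ levels have fewer than $a$ points, and each level meets at most two of the groups whose rounds are full.

So all but $2\Delta+3n_0$ groups have full rounds and meet only full levels. By Lemma 6, each such group contains at least $abw$ inversions. The left side is therefore at least

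$$
Ln_0+abw\,(R/a-1-2\Delta-3n_0).
$$

Since $abw\le B^3/2$ and $L=2B^3$, the claim follows. □

Now fix a partial labeling $D$ of the map. For a point $x$, let $d(x)$ be the number of route points outside $D$ on levels earlier than that of $x$. For a map point $x$, define

$$
\operatorname{score}(x)=\mathbf 1\{x\text{ is on the route and }d(x)<m\}\,\big(1+p\min\{d(x),L\}\big).
$$

For large $K$ we have $pL\le1$, so scores lie in $[0,2]$.

**Lemma 8.** $\mathbb E[\operatorname{score}(x)\mid D]\le1+p^2L^2+\Pr(\text{not fragile}\mid D)$.

*Proof.* All probabilities are conditional on $D$. List the route points outside $D$ in order as $z_1,z_2,\dots$. Let $J$ count the indices $j\le\min\{d(x),L\}$ for which $z_1,\dots,z_j$ are all negative.

Take a fragile labeling with $x$ on the route and an index $j\le J$, and change $z_j$ to positive. The new labeling extends $D$, is $p/(1-p)\ge p$ times as likely, and has $x$ off the route. Its first positive route point outside $D$ is $z_j$, so it determines both $j$ and the old labeling. Hence

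$$
p\,\mathbb E\big[J\,\mathbf 1\{x\text{ on route, fragile}\}\big]\le\Pr(x\text{ off route}).
$$

Using $pJ\le1$, we obtain $\mathbb E[(1+pJ)\mathbf 1\{x\text{ on route}\}]\le1+\Pr(\text{not fragile})$.

Finally, $J=\min\{d(x),L\}$ unless one of $z_1,\dots,z_L$ is positive. Each $z_j$ is determined by $D$ and the labels of its predecessors, so this exception has probability at most $pL$. It adds at most $p^2L^2$ to the expectation. □

*Proof of Lemma 5.* Condition on all other parts. Consider the run in which every clump of part $a$ is reported negative. It makes the same queries as the true run up to and including the first round that queries the positive clump. It therefore suffices to analyze this run, whose answers depend only on the map.

A point that the policy never reads could correlate all later scores. To prevent this, we give the analysis extra information that the policy does not see. Group the rounds into at most $K^5$ *epochs* of $K^4$ rounds, the last possibly shorter. A map point is *known* once it has been queried or revealed. At the end of each epoch, reveal the first $m$ unknown route points one at a time, or all of them if fewer remain.

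The next point inspected is always determined by the known labels. Unknown labels therefore remain independent Bernoulli($p$). For each query $x$, compute $d(x)$ and $\operatorname{score}(x)$ with $D$ equal to the labels known at the start of its round. Slots spent outside this map score zero.

By Lemma 1(i), with probability at least $1-2T/Q$,

$$
\text{every query }x\text{ to a cell on the route has }d(x)<m. \tag{3}
$$

Let $\mathcal G_j$ be the information after the reveals of epoch $j$, and let $Z_j$ be the total score of that epoch. We claim that $\mathcal G_j$ determines $Z_j$. Take a map query $x$ in the epoch, and consider the longest known prefix of the route after the reveals.

- If this prefix covers all levels earlier than $x$, it determines $d(x)$ and whether $x$ is on the route.
- Otherwise it lies within those levels and contains the $m$ points just revealed. Then $d(x)\ge m$ and the score is zero.

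This proves the claim. Lemma 8 and the tower property give

$$
\mathbb E[Z_j\mid\mathcal G_{j-1}]\le bK^4\big(1+L^2K^{-2}+\Pr(\text{not fragile}\mid\mathcal G_{j-1})\big).
$$

By Lemma 1(ii) and Markov's inequality, the last probability is at most $K^{-2}$ in every epoch, except with probability $2K^{-2}$.

We also have $0\le Z_j\le2bK^4$. By Azuma's inequality, all partial sums of $Z_j-\mathbb E[Z_j\mid\mathcal G_{j-1}]$ are at most $K^7$, except with probability $K^5\exp(-K/(8b^2))$. Thus, with probability $1-O(1/K)$, (3) holds and, for all $R\le T/b$,

$$
\text{the total score of the first }R\text{ rounds is at most }bR+O(K^7). \tag{4}
$$

On this event, suppose the positive clump is first queried in round $R+1$. By (3), fewer than $m$ route points are then unknown. At most $mK^5=K^7$ points have been revealed. So the set $U$ of route points that became known by being queried in the first $R$ rounds has size at least $N-2K^7$. This proves the first assertion.

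Let $\tau(x)$ be the round in which $x\in U$ became known. Then $d(x)\ge\iota(x)$ for that query. Since $T-O(K^8)\le|U|\le bR\le T$, we have $\Delta=O(K^8)$. By (3) and Lemma 7, the total score of the first $R$ rounds is at least

$$
|U|+p\sum_{x\in U}\min\{\iota(x),L\}\ge N+w\mu-O(K^7).
$$

Comparison with (4) proves the second assertion. □

*Proof of Lemma 3.* By Lemma 4 with unit weights, an optimal $b$-policy finds at most $\mu+O(K^7)$ positive map points in expectation.

With probability $1-O(1/K)$, the conclusion of Lemma 5 holds in every part. Since $N-2K^7>T/2$ in each part, the policy then reaches at most one positive clump. If this clump is in part $a$, the number of points collected from it is at most

$$
T-bR\le\big(v_a-1-w(a,b)\big)\mu+O(K^7)\le(v_b-1)\mu+O(K^7),
$$

by (2). All positive clumps together contain $O(K^8)$ points, so the exceptional event contributes $O(K^7)$. □

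Lemmas 2 and 3 give $|\mathrm{OPT}_b/\mu-v_b|=O(1/K)$ for every $b\in S$, which proves Theorem 1. □

We may also take $K$ divisible by every element of $S$, at a possible cost in instance size. Truncation of the last round therefore plays no role in the result.

Encoding the location of a clump in other labels is an idea of Jiang et al. [5, 6]. The instance in [6] uses an exponentially large tree of single points. Hashing the history to force sequential work is familiar from cryptography [8], and Lemma 1(i) is the standard argument that a random function extracts randomness from a small family of sources; see [9].

## 3 Proof of Theorem 2

For the lower bound we may assume $a\ne b$, since $\Gamma(a,a)=1$. Apply Theorem 1 with $S=\{a,b\}$, $v_b=1$ and $v_a=1+w(a,b)$, and let $\varepsilon\to0$.

**Simulating one batch size with another.** Let $\pi$ be an optimal $a$-policy. Call its batches *blocks*, and fix an order within each block of its decision tree. A labeling then determines the sequence $x_1,\dots,x_T$ queried by $\pi$.

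The simulating $b$-policy keeps a pointer $s$, initially zero, and knows the labels of $x_1,\dots,x_s$. It fills a round with the next positions of the sequence, running $\pi$ on guessed labels where needed. It guesses 1 for a point whose posterior probability given earlier rounds is one, and 0 otherwise. Almost surely, every wrong guess concerns a positive point.

Once the labels arrive, the pointer advances through the round, stopping early if it reaches the end of a block containing a wrong guess. The positions it passes are correct, because a block depends only on the labels of earlier blocks. The remaining slots of the round are *wasted*, and are charged to the block where the pointer stopped.

If $W$ slots are wasted in total, the final pointer is $T-W$. Writing $u$ for utility,

$$
u(\pi)\le u(\text{simulation})+W. \tag{5}
$$

If $b\mid a$, every round lies within one block and $W=0$, as required. Assume from now on that $b\nmid a$, and define

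$$
\rho=\max_{1\le i\le\min(a,b)}\frac{i(b-i)}a .
$$

**Lemma 9.** *If the blocks are ordered independently and uniformly at random, then $\mathbb EW\le\rho\,\mathbb E\,u(\text{simulation})$.*

*Proof.* Fix the labeling and a block $A$ of size $a$ on the true path of $\pi$. A shorter block can only be the last one, and is never charged. Condition on the orders of all other blocks in the decision tree.

Wasted slots lie on other branches of the tree, so the order of $A$ does not affect the slot at which $A$ begins. From that slot on, $A$ occupies consecutive slots. Thus its order affects neither whether it is completed within the budget nor the number $i$ of its positions in the round that completes it.

The charge to $A$ is at most $b-i$, and is zero unless one of its last $i$ points is positive. That event has probability at most $i\,u(A)/a$. So a completed block has expected charge at most $\rho\,u(A)$, and an uncompleted block has none. The true blocks are disjoint, and the simulation finds all positives in the completed ones. Summing proves the lemma. □

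**Lemma 10.** *If $a\le b/2$, then $2w\ge b-a=\rho$. If $a>b/2$ and $b\nmid a$, then $2w\ge b^2/(4a)\ge\rho$.*

*Proof.* The first claim and the inequality $\rho\le b^2/(4a)$ are immediate. If $a>b$, then $\gcd(a,b)\le b/2$, and (1) gives $2w\ge b^2/(4a)$.

If $b/2<a<b$, then $\gcd(a,b)\le a/2$. With $x=a/b$,

$$
2w\ge b-a+\frac{a^2}{4b}=\frac{b^2}{4a}\,x(2-x)^2.
$$

The function $x(2-x)^2$ is concave on $[1/2,1]$ and at least 1 at both endpoints. □

Randomization does not increase the optimal value. So (5) and Lemmas 9 and 10 give $\mathrm{OPT}_a\le(1+2w)\mathrm{OPT}_b$. Lemma 10 and (1) also give

$$
\tfrac b8\min\{1,b/a\}\le w\le\tfrac b2\min\{1,b/a\}
$$

when $b\nmid a$. This completes the proof of Theorem 2. □

The simulation adapts the pessimistic fictional oracle of [6] to a policy that is itself batched. Guessing answers, backtracking after a mistake, and charging the cost to the mistakes is an established technique in query complexity [2, 7].

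## 4 Proof of Theorem 3

The instances of Section 2 prove sufficiency as $K\to\infty$. For necessity, querying $T$ map points gives $\mathrm{OPT}_b\ge\mu$, so $v\ge1$. It remains to prove (2). Let $B=\max S$ and $\lambda=k\ln(T+1)$.

Run the simulation of Section 3 with fixed block orders. Let $c_t\le B$ be the number of slots in the round of slot $t$ that belong to later blocks. This is determined by the pointer at the start of the round.

The waste in a round is $c_t$, where $t$ is its first wrong guess, if there is one. A wrong guess is either a hit or a point of a positive clump not queried in an earlier round. The latter occurs in at most $k$ rounds. Lemma 4 gives

$$
\mathbb EW\le p\,\mathbb EC+2B\sqrt{\lambda\mu}+kB,
$$

where $C=\sum_tc_t$ is the number of pairs of slots sharing a round but not a block.

Let $F$ be the number of rounds with waste, and cut the run after each of them. Every piece starts at a block boundary. By the equality case of Lemma 6, any group of at most $a$ consecutive rounds within a piece contributes at most $abw$ to $C$. Hence

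$$
C\le wT+O\big(B^3(1+F)\big).
$$

Moreover, $F$ is at most $k$ plus the number of hits, so Lemma 4 gives $\mathbb EF\le k+3\mu$. Combining these estimates with (5),

$$
\mathrm{OPT}_a-\mathrm{OPT}_b\le w\mu+O\big(B^3p(k+\mu)+B\sqrt{\lambda\mu}+kB\big)=(w+o(1))\mu .
$$

Dividing by $\mu$ proves (2). □

## 5 More Results

### 5.1 Rankings of batch sizes

**Corollary 1.** *A strict ranking of a finite set $S$ of batch sizes, by decreasing $\mathrm{OPT}_b$, occurs on some instance if and only if every size ranks above its proper multiples in $S$.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, choose $\delta>0$ no larger than any positive value of $w$ on $S\times S$. Assign distinct values $v_b\in[1,1+\delta]$ in the desired order. If $b\mid a$, then $v_a\le v_b$. Otherwise $v_a-v_b\le\delta\le w(a,b)$. Apply Theorem 1 with small $\varepsilon$. □

### 5.2 Batch sizes within a factor of two

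**Corollary 2.** *Let $S=\{r,\dots,2r-1\}$. Every function $v:S\to[1,1+r/16]$ is approximated arbitrarily well by a rescaled curve $b\mapsto\mathrm{OPT}_b$. Conversely, on no instance does the curve vary over $S$ by a factor greater than $2r$.*

*Proof.* For distinct $a,b\in S$, Lemma 10 gives $w(a,b)\ge b^2/(8a)\ge r/16$, so Theorem 1 applies. The converse follows from $\Gamma(a,b)\le1+2w(a,b)\le b$. □

On this range, then, the curve can have any shape. It can increase linearly, or be $\Omega(r)$ times higher at the primes than elsewhere.

### 5.3 How much smaller is safe?

**Corollary 3.** *For $2\le b\le A$,*

$$
1+\frac{b^2}{8(A+1)}\le\sup_{a\ge A}\Gamma(a,b)\le1+\frac{b^2}{3A}.
$$

*Proof.* The upper bound follows from Theorem 2 and (1). For the lower bound, one of $A$ and $A+1$ is not divisible by $b$; apply Theorem 2 and Lemma 10 to it. □

So batch size $b$ is within a constant factor of all batch sizes $a\ge A$, on all instances, exactly when $b=O(\sqrt A)$.

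### 5.4 Limitations

For arbitrary priors we have not closed the factor of two in Theorem 2. The function $\sigma$ is obtained probabilistically, so the polynomial bounds concern the pool and budget, not the description of the prior.

Our instances are sensitive to the budget, since the clump is reached only near its end. They also violate the assumption of Proposition 1 in [6] that negative observations never raise another point's probability. We do not know how large $\mathrm{OPT}_a/\mathrm{OPT}_b$ can be for $a>b$ under that assumption. In particular, we do not claim that divisibility explains the experimental exceptions reported there.
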